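# De-randomization Beyond Feed-forward Networks: Upper and Lower Tail Bounds for Masks with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

The de-randomization argument of Banerjee, Chen and Zhou for ReLU-nets rests on one probabilistic fact: Gaussian weight noise stays sub-Gaussian after the network's own gates have masked it. Their proof orders the weights so that every gate reads only earlier ones. We ask how far this result extends when there is no such order. We consider masks with feedback whose dependency graph is acyclic only within distance $t$ of each weight, and show that the worst-case tail at $s$ standard deviations is $\exp(-s^{2-\Theta(1/t)})$, up to constant factors in the exponent.

The upper bound holds for every $t\ge2$ and does not depend on the number of weights, the fan-in or the form of the gates. The lower bound comes from non-backtracking walks on a graph of large girth, and is realized by a recurrent ReLU-net run for four steps. It follows that the Gaussian tail survives down to probability $\exp(-e^{\Theta(t)})$ and no further. With $p$ weights, it survives at all probabilities, for all such masks, if and only if $t=\Omega(\log p)$.

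## 1 Introduction

PAC-Bayes bounds apply to predictors with random weights. To transfer them to a deterministic predictor, one has to show that weight noise rarely moves the output by more than a margin. Banerjee, Chen and Zhou (2020) proposed a way to do this for ReLU-nets. On a fixed input, a ReLU-net with weights $\theta^\dagger+\delta$ is a linear deep net with some edges switched off. The noise reaching this linear net is therefore
$$X=\delta\odot\xi ,$$
where $\delta\in\mathbb R^p$ is Gaussian and the mask $\xi\in\{0,1\}^p$ itself depends on $\delta$.

In a feed-forward network, $\xi_i$ is determined by the weights preceding $i$, so $X$ is a martingale difference sequence. This gives a Hoeffding-type inequality for $\langle u,X\rangle$ (their Corollary 2), a Hanson–Wright-type inequality for $X^\top HX$ (their Lemma 4), and a comparison of stochastic and deterministic margin losses (their Theorem 3). They note that such inequalities can fail under arbitrary dependence.

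There is a wide range between a global order and arbitrary dependence. Consider a sparse recurrent network run for a few steps, or message passing on a graph with no short cycles. The dependencies contain loops, yet every neighborhood of moderate size is feed-forward. We determine how much of the argument survives in this setting, and describe the three parts of the answer below.

### 1.1 Concentration for Locally Feed-forward Masks

First, we show that local acyclicity gives a dimension-free tail bound. Draw an arc $j\to i$ when $\xi_i$ may read $\delta_j$, and suppose no ball of radius $t$ contains a directed cycle. Informally, for standard Gaussian noise, a unit vector $u$ and $t\ge4$,
$$
\mathbb P\big(|\langle u,X\rangle|>s\big)\le C\exp\big(-c\,s^{\,2-6/(t+2)}\big).
$$
For $t=2,3$ the tail is sub-exponential. By comparison, matching moments with independent variables gives only polynomial tails, and covering the graph by acyclic sets loses a power of $p$.

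### 1.2 A Lower Bound from Non-backtracking Walks

Second, we show that a loss of order $1/t$ in the exponent is unavoidable. For every $t\ge1$ and $s\ge1$ there are binary masks of the same kind with
$$
\mathbb P\big(\langle u,X\rangle\ge s\big)\ge \exp\big(-C\,s^{\,2-1/(2t+1)}\big).
$$
In the example, each gate guesses the sign of its own weight from the weights two steps upstream. Any $2t+1$ guesses succeed independently, each with probability $1/2$. Nevertheless, all $p$ guesses succeed together with probability at least $2^{-2p/d}$, where the degree $d$ can be as large as we like.

### 1.3 How Long Must the Feedback Loops Be?

Third, we locate the point at which the original inequality is recovered. With $p$ weights, the worst sub-Gaussian constant is $p^{\Theta(1/t)}$ up to an absolute factor, so it is bounded exactly when $t=\Omega(\log p)$. If only the length of the shortest directed loop is controlled, the threshold lies between the orders $\log p$ and $\log p\log\log p$.

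Section 2 reviews related work. Section 3 presents the upper bounds (proofs in Appendices A and B), and Section 4 the lower bounds and the threshold (proofs in Appendix C). Section 5 concludes.

**Notation.** We write $\|u\|$ for the Euclidean norm, $\|H\|$ for the spectral norm, and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. Throughout, $\mathcal D$ is a digraph on $[p]$ without self-loops. Distances in $\mathcal D$ ignore the directions of arcs, and $\mathcal B_r(i)$ is the ball of radius $r$ around $i$. A vertex set is *acyclic* if it contains no directed cycle. The letters $c,C$ denote positive absolute constants that may change between lines.

## 2 Related Work

**De-randomized PAC-Bayes Bounds.** Margin-based de-randomization goes back to Langford and Shawe-Taylor (2003). It was developed for neural networks by Neyshabur et al. (2018), Banerjee et al. (2020) and Biggs and Guedj (2022). Lemire Paquin et al. (2026) use smoothness of the loss instead. The closest work to ours is Banerjee et al. (2020), from which we take the masked-noise model and the smoothness assumption. Their martingale inequalities concern acyclic $\mathcal D$.

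**Concentration under Dependence.** Martingale methods (Azuma, 1967; Kontorovich and Raginsky, 2016) require an ordering of the variables. Janson (2004) bounds graph-dependent sums through a fractional cover by independent sets; see Zhang and Amini (2022) for a survey. His constant is a fractional chromatic number, which is unbounded in our setting. We use his covering idea for one part of the sum. For the other part we use the local-dependence identity of Stein (1986), in the spirit of Chatterjee (2007). Bounds for $k$-wise independent variables (Schmidt et al., 1995) also apply after a reduction, but reach only moments of order $2t$. We obtain Gaussian moment growth up to order $e^t$, and a dimension-free bound at every order.

**Graph Decompositions.** Our random acyclic sets come from the ball-carving schemes of Linial and Saks (1993) and Calinescu et al. (2005), analyzed as in Mendel and Naor (2007). The directed counterpart is due to Seymour (1995) and Even et al. (1998). The dimension-dependent upper bounds in Theorem 4 are direct applications of these tools.

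**Guessing Games and Storage Codes.** Low-rank binary matrices are known to give good parity strategies for guessing on a digraph (Bar-Yossef et al., 2011; Gadouleau and Riis, 2011; Mazumdar, 2015). Gadouleau and Riis obtain large directed girth from strong products of $k$ directed $g$-cycles. These have $p=g^k$ vertices and rate $1-(1-1/g)^k$, so at constant rate their girth is $O(\log p/\log\log p)$. Our construction has girth $\Omega(\log p)$ at any fixed rate below one. The algebra behind it is classical: the non-backtracking matrix has eigenvalues $\pm1$ with high multiplicity (Hashimoto, 1989; Bass, 1992). We are not aware of an earlier use of this fact for tail bounds or guessing games.

## 3 Bounds for Locally Feed-forward Masks

Let $\delta_i\sim\mathcal N(0,\nu_i^2)$ be independent, with $\nu_i\le\sigma$, and let $X=\delta\odot\xi$.

**Assumption 1.** There are a digraph $\mathcal D$ on $[p]$ and an integer $t\ge1$ such that

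1. each $\xi_i\in[-1,1]$ is a measurable function of $(\delta_j)_{j\to i}$; and
2. $\mathcal D$ is *$t$-locally acyclic*: every ball $\mathcal B_t(i)$ is acyclic.

**Example 1.** Feed-forward networks satisfy Assumption 1 for every $t$. Now run a recurrent network for $\tau$ steps from a fixed state, and let $\xi_i$ indicate whether the source neuron of edge $i$ is then active. An arc $j\to i$ gives a directed path of length at most $\tau$ between the two source neurons. Hence Assumption 1 holds if every ball of radius $(t+1)\tau$ in the architecture is acyclic. ∎

**Example 2.** It is not enough that no gate reads its own weight. Take $p\ge10$ even and $\nu_i=1$, and let $\xi_i$ be the parity of the number of positive $\delta_j$ with $j\ne i$. By Lemma 4 below, $p^{-1/2}\sum_iX_i\ge\sqrt p/4$ with probability at least $1/8$. ∎

### 3.1 Bounds for Linear and Quadratic Forms

For $t\ge2$ define
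$$\varepsilon_t=\min\Big\{1,\frac{3}{t-1}\Big\}.$$

**Theorem 1.** *Suppose Assumption 1 holds with $t\ge2$. For every $u\in\mathbb R^p$ and $q\ge2$,*
$$
\|\langle u,X\rangle\|_q\le 8\,\sigma\|u\|\,q^{(1+\varepsilon_t)/2}. \tag{1}
$$
*Moreover, for every positive semi-definite $H$,*
$$
\mathbb P\Big(|\langle u,X\rangle|>22\,\sigma\|u\|\,q^{(1+\varepsilon_t)/2}\Big)\le e^{-q}, \tag{2}
$$
$$
\mathbb P\Big(X^\top HX>C\sigma^2q^{\varepsilon_t}\big(\operatorname{Tr}H+q\|H\|\big)\Big)\le e^{-q}. \tag{3}
$$

For $q\le e^t$ we have $q^{\varepsilon_t}\le e^4$. Thus, down to probability $\exp(-e^t)$, these are the bounds for unmasked Gaussian noise up to absolute constants.

We outline the proof. Rounding the masks to random signs makes the coordinates in any acyclic set exactly independent Gaussians. Normalize $\|u\|=1$, and let $m_i=\sum_{j\in\mathcal B_1(i)}u_j^2$ be the mass near $i$. There is a random acyclic set containing $i$ with probability at least $m_i^{1/t}$. This handles the coordinates with $m_i>q^{-2}$.

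For the other coordinates, the covering loss can grow with $p$. Stein's identity, however, expresses the $q$-th moment through polynomials in which each coordinate is multiplied by a power of the sum over its neighborhood. Each such factor gains $m_i^{1/2}$, while covering the entire neighborhood loses only $m_i^{-\varepsilon_t/2}$. The gain pays for the loss however small $m_i$ is, and this removes the dimension.

The proof also extends Azuma's inequality. Suppose $\omega_1,\dots,\omega_p$ are independent, and $X_i\in[-1,1]$ is a function of $\omega_i$ and $(\omega_j)_{j\to i}$ whose average over $\omega_i$ alone is zero. If $\mathcal D$ is $t$-locally acyclic, then (1)–(3) hold with $\sigma=\sqrt{\pi/2}$; see Lemma 1.

### 3.2 Bounds for Stochastic and Deterministic Gated Predictors

Following Banerjee et al. (2020), consider $\psi^\theta(x)=\phi^{\theta\odot\xi_x^\theta}(x)$ with $\xi_x^\theta\in\{0,1\}^p$. For a distribution $W$ on pairs $(x,y)$ with $y=\pm1$, let
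$$\ell_\beta(\psi^\theta,W)=\mathbb P_W\big(y\psi^\theta(x)\le\beta\big),\qquad \ell_\beta(\mathcal Q,W)=\mathbb E_{\theta\sim\mathcal Q}\,\ell_\beta(\psi^\theta,W).$$

**Theorem 2.** *Let $\phi^\theta(x)$ be twice continuously differentiable in $\theta$, with $\|\nabla\phi\|\le G$ and $-H\preceq\nabla^2\phi\preceq H$ everywhere. Suppose $\xi_x^\theta[i]$ depends only on $x$ and $(\theta_j)_{j\to i}$, where $\mathcal D$ is $t$-locally acyclic and $t\ge2$. Let $\mathcal Q=\mathcal N(\theta^\dagger,\operatorname{diag}(\nu_j^2))$ with $\nu_j\le\sigma$. For $q\ge2$ put*
$$
\gamma_q=G\|\theta^\dagger\|+22\,\sigma G\,q^{(1+\varepsilon_t)/2}+C\sigma^2q^{\varepsilon_t}\big(\operatorname{Tr}H+q\|H\|\big).
$$
*Then for all $W$ and $\beta\in\mathbb R$,*
$$
\ell_\beta(\mathcal Q,W)\le\ell_{\beta+\gamma_q}(\psi^{\theta^\dagger},W)+2e^{-q},\qquad
\ell_\beta(\psi^{\theta^\dagger},W)\le\ell_{\beta+\gamma_q}(\mathcal Q,W)+2e^{-q}.
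$$

This extends their Theorem 3 to masks with feedback. The term $G\|\theta^\dagger\|$ is inherited from their argument. When $\phi^0\equiv0$, it is at least $|\psi^{\theta^\dagger}(x)|$, so the comparison alone does not give a useful risk bound for such predictors. Our subject is the dependence on $q$, which we now bound from below.

## 4 Lower Bounds for Masks with Feedback

### 4.1 Non-backtracking Masks

Let $\Gamma$ be a simple $d$-regular graph on $v$ vertices, with $d\ge4$ even. A *dart* is an edge with a chosen direction. We place a weight $\delta_e\sim\mathcal N(0,1)$ on each of the $p=dv$ darts.

Write $f\to e$ if there is a dart $h$ such that $f,h,e$ is a non-backtracking walk, and set
$$
\xi_e=\sum_{f\to e}\mathbb 1\{\delta_f>0\}\pmod 2. \tag{4}
$$
A directed cycle in this dependency graph traces a closed non-backtracking walk in $\Gamma$. Large girth of $\Gamma$ therefore gives local acyclicity.

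Let $B$ be the non-backtracking matrix of $\Gamma$, and let $z_e=\mathbb 1\{\delta_e>0\}$. Then $\xi=B^2z$ over $\mathbb F_2$. The key fact is that $B^2-I$ has rank at most $2v=2p/d$. With probability at least $2^{-2v}$ we therefore have $\xi=z$, and the masks keep exactly the positive weights.

### 4.2 Main Result: The Loss in the Exponent Is Necessary

Define $\varepsilon'_t=1/(4t+1)$.

**Theorem 3.** *For every $t\ge1$ and $q\ge2$, there are a dimension $p$, binary masks satisfying Assumption 1 with $\delta\sim\mathcal N(0,I_p)$, and a unit vector $u$ such that*
$$
\mathbb P\Big(\langle u,X\rangle\ge\tfrac1{14}\,q^{(1+\varepsilon'_t)/2}\Big)\ge e^{-q}.
$$

Taking $H=uu^\top$ gives the corresponding statement for quadratic forms. The best exponent that can replace $\varepsilon_t$ in any of (1)–(3) therefore lies in
$$
\Big[\frac1{4t+1},\ \frac{3}{t-1}\Big].
$$
In particular, at probability $\exp(-e^{At})$ the deviation can exceed $\sqrt q$ by a factor $e^{A/10}/14$. The doubly exponential range noted after Theorem 1 has the right order.

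**Example 3.** The same loss is necessary in Theorem 2. Use the masks of Theorem 3 with $\phi^\theta(x)=\langle u,\theta\rangle$ and $\mathcal Q=\mathcal N(0,I_p)$, so that $G=1$, $H=0$ and $\theta^\dagger=0$. Let $W$ be a point mass with label $-1$, and put $s=q^{(1+\varepsilon_t')/2}/14$. Then
$$\ell_{-s}(\mathcal Q,W)\ge e^{-q},\qquad \ell_{-s+\gamma}(\psi^{0},W)=0\quad\text{for all }\gamma<s.$$
Hence for no finite $t$ does the comparison hold with a Gaussian remainder $C_t\exp(-c_t\gamma^2)$, even for linear $\phi$. ∎

**Example 4.** ReLU gates can compute the masks (4). Fix $\eta>0$, write $[\cdot]_+$ for the ReLU, and attach the following neurons to each dart:
$$
b_e\leftarrow[\delta_ea_e]_+,\qquad c_e\leftarrow[b_e/\eta]_+,\qquad c'_e\leftarrow[b_e/\eta-1]_+,
$$
$$
h_{e,k}\leftarrow\Big[\sum_{f\to e}(c_f-c_f')-k\Big]_+\quad(0\le k<(d-1)^2),\qquad
a_e\leftarrow\Big[h_{e,0}+2\sum_{k\ge1}(-1)^kh_{e,k}\Big]_+ .
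$$
Only the weights $\delta_e$ are random. Start from $a_e=1$ and update all neurons synchronously.

The last rule is a triangle wave that equals parity at the integers. After four steps, $a_e\in[0,1]$ depends only on $(\delta_f)_{f\to e}$. It equals $\xi_e$ for every $e$ unless some weight lies in $(0,\eta)$, an event of probability at most $p\eta$. Outside this event, the signals $\delta_ea_e$ on the noisy edges are exactly $X_e$. ∎

### 4.3 The Threshold for Sub-Gaussian Tails

Let $K(\mathcal D)$ be the supremum of $\|\langle u,X\rangle\|_q/\sqrt q$ over $q\ge2$, unit vectors $u$, and masks as in part 1 of Assumption 1, with $\delta\sim\mathcal N(0,I_p)$. Up to an absolute factor, this is the best constant in the Hoeffding-type inequality on $\mathcal D$.

**Theorem 4.**

*(a) For all $p,t\ge1$, the maximum over $t$-locally acyclic digraphs on $[p]$ satisfies*
$$
\tfrac1{46}\,p^{1/(8t+4)}\le\max_{\mathcal D}K(\mathcal D)\le p^{1/(2t+2)}.
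$$

*(b) If $p\ge16$ and every directed cycle of $\mathcal D$ has length at least $C\log p\log\log p$, then $K(\mathcal D)\le\sqrt2$. For any $g(p)=o(\log p)$, there are digraphs on $[p]$ with no directed cycle shorter than $g(p)$ and with $K(\mathcal D)\to\infty$.*

## 5 Conclusions

The concentration of masked Gaussian noise does not need a global feed-forward order. Acyclicity within radius $t\ge2$ gives dimension-free tails with exponent $2-O(1/t)$. Non-backtracking masks show that a loss of order $1/t$ must occur, already for ReLU gates.

We have not determined the constant in front of $1/t$. We also do not know whether dimension-free bounds on all moments hold for $t=1$, or when only the directed girth is controlled. The factor $\log\log p$ in Theorem 4(b) comes from Seymour's rounding theorem, and any improvement of that theorem's weighted form would carry over.

## Appendix A. Gaussian Variables on Digraphs: Technical Results

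We use three standard facts about independent standard Gaussians $g_1,g_2,\dots$.

- **(G1)** $c\sqrt q\le\|g_1\|_q\le\sqrt q$ for $q\ge2$.
- **(G2)** A polynomial $P(g)$ of degree at most $k$ satisfies $\|P\|_s\le(s-1)^{k/2}\|P\|_2$ for $s\ge2$ (Janson, 1997, Chapter 5).
- **(G3)** For polynomials $F_i(g)$, integration by parts (Nualart, 2006, Section 1.3) and Cauchy–Schwarz give
$$
\mathbb E\Big(\sum_i(g_iF_i-\partial_iF_i)\Big)^2=\sum_i\mathbb EF_i^2+\sum_{i,j}\mathbb E\,\partial_jF_i\,\partial_iF_j\le\sum_i\mathbb E\big(F_i^2+\|\nabla F_i\|^2\big).
$$

Let $N_i=\{i\}\cup\{j:i\to j\}$. Call a random vector $Z$ *$\mathcal D$-Gaussian* if each $Z_i$ is standard Gaussian and independent of the family $(Z_j)_{j\notin N_i}$. Such a vector need not be jointly Gaussian.

**Lemma 1.**

*(a) Under part 1 of Assumption 1, there is a $\mathcal D$-Gaussian $Z$ with $X_i=\nu_i\,\mathbb E[Z_i\mid\delta]$ for all $i$.*

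*(b) For the bounded variables at the end of Section 3.1, there is a $\mathcal D$-Gaussian $Z$ with $X_i=\sqrt{\pi/2}\;\mathbb E[Z_i\mid\omega]$ for all $i$.*

*(c) If $Z$ is $\mathcal D$-Gaussian and $A$ is acyclic, then the variables $(Z_i)_{i\in A}$ are independent.*

*Proof.* Let $U_i$ be uniform on $[-1,1]$, independent of each other and of everything else.

(a) Write $\delta_i=\nu_ig_i$. Put $s_i=1$ if $U_i\le\xi_i$ and $s_i=-1$ otherwise, and let $Z_i=s_ig_i$. Since $\mathbb E[s_i\mid g]=\xi_i$, the stated identity holds. Conditioning on $U$ and $(g_j)_{j\ne i}$ fixes $s_i$ and every $Z_j$ with $j\notin N_i$. It leaves $Z_i$ standard Gaussian.

(b) Define $s_i$ in the same way with $X_i$ in place of $\xi_i$. Let $Z_i=s_i|g_i|$, with fresh Gaussians $g_i$. Then $\mathbb E[Z_i\mid\omega]=\sqrt{2/\pi}\,X_i$. Given $(\omega_j,U_j,g_j)_{j\ne i}$, the variables $Z_j$ with $j\notin N_i$ are fixed, and $s_i$ is a uniform sign independent of $g_i$.

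(c) A nonempty acyclic set $A$ has a vertex $i$ with no arc to another vertex of $A$. Then $Z_i$ is independent of $(Z_j)_{j\in A\setminus\{i\}}$. Remove $i$ and induct. ∎

Suppose $I$ is a random acyclic set, independent of $Z$, with $\pi_i=\mathbb P(i\in I)>0$. Then $\langle u,Z\rangle=\mathbb E_I\sum_{i\in I}u_iZ_i/\pi_i$. Minkowski's inequality, Lemma 1(c), (G1) and Jensen's inequality give
$$
\|\langle u,Z\rangle\|_q\le\sqrt q\;\mathbb E_I\Big(\sum_{i\in I}\frac{u_i^2}{\pi_i^2}\Big)^{1/2}\le\sqrt q\,\Big(\sum_i\frac{u_i^2}{\pi_i}\Big)^{1/2}. \tag{5}
$$

**Lemma 2.** *Let $\mathcal D$ be $t$-locally acyclic, let $\mu$ be a probability measure of full support on $[p]$, and put $m_i=\mu(\mathcal B_1(i))$. For each of the following properties, there is a random set $I\subseteq[p]$ that has it.*

*(a) $I$ is acyclic, and $\mathbb P(i\in I)\ge\mu(\{i\})^{1/(t+1)}$ for all $i$.*

*(b) $I$ is acyclic, and $\mathbb P(i\in I)\ge m_i^{1/t}$ for all $i$.*

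*(c) For $t\ge2$: the set $\bigcup_{i\in I}\mathcal B_1(i)$ is acyclic, and $\mathbb P(i\in I)\ge m_i^{\varepsilon_t}$ for all $i$.*

*Proof.* Fix integers $k\ge1$ and $0\le r_0\le r_1$, and let $n=r_1-r_0+1$. Draw $r$ uniformly from $\{r_0,\dots,r_1\}$, and an infinite sequence of independent centers from $\mu$. Let $o(i)$ be the first center that falls in $\mathcal B_{r+k}(i)$. Put $i\in I$ if $o(i)\in\mathcal B_r(i)$.

Suppose $i,j\in I$ are within distance $k$. Then $o(i)\in\mathcal B_{r+k}(j)$, so $o(j)$ comes no later than $o(i)$. By symmetry,
$$o(i)=o(j).\tag{6}$$

Write $b_r=\mu(\mathcal B_r(i))$. By the AM–GM inequality and telescoping,
$$
\mathbb P(i\in I)=\frac1n\sum_{r=r_0}^{r_1}\frac{b_r}{b_{r+k}}\ge\Big(\prod_{l=0}^{k-1}\frac{b_{r_0+l}}{b_{r_1+1+l}}\Big)^{1/n}\ge b_{r_0}^{\,k/n}.
$$
Each ratio in the sum is also at least $b_{r_0}$. Hence $\mathbb P(i\in I)\ge b_{r_0}^{\min\{1,k/n\}}$.

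For (a) take $(k,r_0,r_1)=(1,0,t)$, and for (b) take $(1,1,t)$. By (6), every connected component of $I$ lies in a single ball of radius at most $t$, so $I$ is acyclic.

For (c) take $(3,1,t-1)$. Label each vertex of $\mathcal B_1(i)$, for $i\in I$, by $o(i)$. By (6), the labels are well defined and agree on adjacent vertices. Every labeled vertex is within distance $r+1\le t$ of its label. So each component of the union lies in a ball of radius $t$ and is acyclic. ∎

## Appendix B. Upper Bounds: Locally Feed-forward Masks

### B.1 The Moment Bound

**Lemma 3.** *Let $\mathcal D$ be $t$-locally acyclic with $t\ge2$, and let $Z$ be $\mathcal D$-Gaussian. For every unit vector $u$ and even integer $q\ge2$,*
$$\|\langle u,Z\rangle\|_q\le4\,q^{(1+\varepsilon_t)/2}.$$

*Proof.* Write $\varepsilon=\varepsilon_t$. By continuity we may assume that all $u_i\ne0$. Set $\mu(\{i\})=u_i^2$, $m_i=\mu(\mathcal B_1(i))$, and
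$$L=\{i:m_i\le q^{-2}\}.$$

*Step 1: coordinates outside $L$.* Apply (5) with the set from Lemma 2(b). Since $1/t\le\varepsilon/2$,
$$
\Big\|\sum_{i\notin L}u_iZ_i\Big\|_q\le q^{1/2+1/t}\le q^{(1+\varepsilon)/2}. \tag{7}
$$

*Step 2: Stein's identity on $L$.* For $i\in L$ and $1\le a\le q-1$, define
$$
Y=\sum_{j\in L}u_jZ_j,\qquad V_i=\sum_{j\in N_i\cap L}u_jZ_j,\qquad R_a=\sum_{j\in L}u_jZ_jV_j^{\,a}.
$$
The set $N_i\subseteq\mathcal B_1(i)$ is acyclic, so $V_i$ is a centered Gaussian with variance $v_i\le m_i\le q^{-2}$.

The variable $Z_i$ is centered and independent of $Y-V_i$. Therefore
$$
\mathbb EY^q=\sum_{i\in L}u_i\,\mathbb E\Big[Z_i\big(Y^{q-1}-(Y-V_i)^{q-1}\big)\Big]
=\sum_{a=1}^{q-1}(-1)^{a+1}\binom{q-1}{a}\mathbb E\big[R_aY^{q-1-a}\big].
$$
Let $M=\|Y\|_q$, which we may assume is positive. Hölder's inequality gives
$$
1\le\sum_{a=1}^{q-1}\frac{q^a}{a!}\,\frac{\|R_a\|_{q/(a+1)}}{M^{a+1}}. \tag{8}
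$$

*Step 3: bounding $R_a$.* Take $I$ from Lemma 2(c), independent of $Z$. Put $\pi_i=\mathbb P(i\in I)$ and
$$w_i=\frac{u_i}{\pi_i}\,\mathbb 1\{i\in I\cap L\},\qquad F_i=w_iV_i^{\,a},$$
with $F_i=0$ for $i\notin L$. Then $R_a=\mathbb E_I\sum_iZ_iF_i$.

Fix $I$. All variables in $\sum_iZ_iF_i$ are indexed by the acyclic set $\bigcup_{i\in I}\mathcal B_1(i)$, so they are independent standard Gaussians. Decompose
$$
\sum_iZ_iF_i=\Delta_I+\Lambda_I,\qquad
\Delta_I=\sum_i(Z_iF_i-\partial_iF_i),\qquad
\Lambda_I=a\sum_{i\in L}w_iu_iV_i^{\,a-1}.
$$
With the convention $(-1)!!=1$, for $i\in L$ we have
$$
\mathbb E\big(F_i^2+\|\nabla F_i\|^2\big)=w_i^2v_i^a\big((2a-1)!!+a^2(2a-3)!!\big)\le(a+1)^{a+1}w_i^2m_i^a .
$$
Here we used $a\le2a-1$ and $(2a-1)!!\le a^a$.

The polynomial $\Delta_I$ has degree at most $a+1$. Apply (G2) with $s=2q/(a+1)\ge2$, followed by (G3):
$$
\|\Delta_I\|_{q/(a+1)}\le\|\Delta_I\|_s\le(2q)^{(a+1)/2}\Big(\sum_iw_i^2m_i^a\Big)^{1/2}.
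$$
The dimension drops out at the next step. Since $\pi_i\ge m_i^\varepsilon$ and $a\ge1\ge\varepsilon$,
$$
\mathbb E_I\sum_iw_i^2m_i^a=\sum_{i\in L}\frac{u_i^2m_i^a}{\pi_i}\le\sum_{i\in L}u_i^2m_i^{a-\varepsilon}\le q^{-2(a-\varepsilon)}.
$$
By Jensen's inequality, $\mathbb E_I\|\Delta_I\|_{q/(a+1)}\le(2q)^{(a+1)/2}q^{\varepsilon-a}$.

For $\Lambda_I$, note that $w_iu_i\ge0$ and $\mathbb E_I\sum_iw_iu_i\le1$. Also, by (G1),
$$\|V_i^{a-1}\|_{q/(a+1)}\le\|V_i\|_q^{a-1}\le q^{-(a-1)/2}.$$
Using $a\le2^{(a+1)/2}$, we get
$$\mathbb E_I\|\Lambda_I\|_{q/(a+1)}\le a\,q^{-(a-1)/2}\le(2q)^{(a+1)/2}q^{-a}.$$
Minkowski's inequality applies because $q/(a+1)\ge1$, and yields
$$
\|R_a\|_{q/(a+1)}\le2\,(2q)^{(a+1)/2}q^{\varepsilon-a}. \tag{9}
$$

*Step 4: conclusion.* Put $y=\sqrt{2q}/M$. Substituting (9) into (8) gives
$$
1\le2q^\varepsilon\sum_{a\ge1}\frac{y^{a+1}}{a!}=2q^\varepsilon\,y\,(e^y-1).
$$
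If $y\le1$, then $e^y-1\le2y$, so $M\le2\sqrt2\,q^{(1+\varepsilon)/2}$. If $y>1$, then $M<\sqrt{2q}$ and the same bound holds. Adding (7) finishes the proof, since $1+2\sqrt2<4$. ∎

### B.2 Proof of Theorem 1

By Lemma 1(a) and Jensen's inequality, $\|\langle u,X\rangle\|_q\le\|\sum_iu_i\nu_iZ_i\|_q$. Apply Lemma 3 with an even integer in $[q,2q]$. Since $(1+\varepsilon_t)/2\le1$, this proves (1). Markov's inequality and $8e<22$ give (2).

For (3) we use Gaussian linearization, as in Hsu et al. (2012). Let $g\sim\mathcal N(0,I_p)$ be independent of $X$. Compute $\|\langle H^{1/2}g,X\rangle\|_q$ by conditioning on $X$, and bound it by conditioning on $g$ and using (1):
$$
\|g_1\|_q\,\Big\|\sqrt{X^\top HX}\Big\|_q=\|\langle H^{1/2}g,X\rangle\|_q\le8\sigma q^{(1+\varepsilon_t)/2}\,\Big\|\sqrt{g^\top Hg}\Big\|_q .
$$
Gaussian concentration bounds the last norm by $\sqrt{\operatorname{Tr}H}+C\sqrt{q\|H\|}$. Now (G1) and Markov's inequality give (3).

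The same proof, with Lemma 1(b), covers the bounded variables at the end of Section 3.1. ∎

### B.3 Proof of Theorem 2

Fix $(x,y)$.Write $\theta=\theta^\dagger+\delta$, $\xi=\xi_x^\theta$ and $\vartheta=\theta^\dagger\odot\xi_x^{\theta^\dagger}$. Then $\theta\odot\xi=\theta^\dagger\odot\xi+X$, and $\|\theta^\dagger\odot\xi-\vartheta\|\le\|\theta^\dagger\|$. The gradient bound and Taylor's theorem give
$$
\begin{aligned}
|\psi^\theta(x)-\psi^{\theta^\dagger}(x)|
&\le G\|\theta^\dagger\|+|\phi^{\vartheta+X}(x)-\phi^\vartheta(x)|\\
&\le G\|\theta^\dagger\|+|\langle\nabla\phi^\vartheta(x),X\rangle|+\tfrac12X^\top HX .
\end{aligned}
$$
The vector $\nabla\phi^\vartheta(x)$ is deterministic. By (2) and (3), the right side is at most $\gamma_q$ with probability at least $1-2e^{-q}$.

On that event, $y\psi^\theta(x)\le\beta$ implies $y\psi^{\theta^\dagger}(x)\le\beta+\gamma_q$, and the same holds with $\theta$ and $\theta^\dagger$ exchanged. Integrating over $W$ proves both inequalities. ∎

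## Appendix C. Lower Bounds and the Threshold

### C.1 Parity Masks of Low Rank

**Lemma 4.** *Let $p\ge9$. Let $A\in\mathbb F_2^{p\times p}$ have zero diagonal, with $A\mathbf 1=\mathbf 1$ and $\operatorname{rank}(A-I)\le r$. Let $\delta\sim\mathcal N(0,I_p)$, $z_i=\mathbb 1\{\delta_i>0\}$ and $\xi=Az$, viewed in $\{0,1\}^p$. For $u=\mathbf 1/\sqrt p$,*
$$\mathbb P\big(\langle u,X\rangle\ge\sqrt p/4\big)\ge2^{-r-2}.$$

*Proof.* Each $|\delta_i|$ has mean $\sqrt{2/\pi}$ and variance $1-2/\pi$. By Chebyshev's inequality,
$$\mathbb P\Big(\sum_i|\delta_i|<p/2\Big)\le\frac{4.1}{p}\le\frac12.$$
Condition on magnitudes with $\sum_i|\delta_i|\ge p/2$. The vector $z$ is still uniform, so it lies in $\ker(A-I)$ with probability at least $2^{-r}$. On this kernel, $\xi=z$ and $\sum_iX_i=\sum_iz_i|\delta_i|$.

The kernel is closed under $z\mapsto z+\mathbf 1$. In each such pair, at least one member satisfies $\sum_iz_i|\delta_i|\ge p/4$. Multiplying the three factors $\frac12$, $2^{-r}$ and $\frac12$ proves the claim. ∎

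Example 2 is the case $A=\mathbf 1\mathbf 1^\top-I$, with $r=1$.

**Lemma 5.** *Let $d\ge4$ be even, and let $\Gamma$ be a $d$-regular graph on $v$ vertices with girth at least $4t+3$. Then the masks (4) satisfy Assumption 1, and for $u=\mathbf 1/\sqrt{dv}$,*
$$\mathbb P\big(\langle u,X\rangle\ge\sqrt{dv}/4\big)\ge2^{-2v-2}.$$

*Proof.* We first check local acyclicity. If $f\to e$, the heads of $f$ and $e$ are within distance two in $\Gamma$. So the head of every dart in $\mathcal B_t(e_0)$ is within distance $2t$ of the head $o$ of $e_0$.

Suppose this ball contains a directed cycle. Inserting the middle darts gives a closed non-backtracking walk in $\Gamma$, each of whose edges has an endpoint within distance $2t$ of $o$. All such edges belong to a breadth-first search tree rooted at $o$, since otherwise $\Gamma$ would have a cycle of length at most $4t+2$. A tree has no closed non-backtracking walk, which is a contradiction. The same argument excludes self-loops.

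Next we bound the rank. Let $J$ be the permutation matrix that reverses darts. Define $S\in\{0,1\}^{p\times v}$ and $T\in\{0,1\}^{v\times p}$ by
$$S_{e,a}=\mathbb 1\{a\text{ is the tail of }e\},\qquad T_{a,f}=\mathbb 1\{a\text{ is the head of }f\}.$$
The non-backtracking matrix is $B=ST-J$. Since $\Gamma$ is simple, $(B^2)_{e,f}=\mathbb 1\{f\to e\}$. Using $J^2=I$,
$$
B^2-I=(B+J)B-J(B+J)=STB-JST .
$$
This matrix has rank at most $2v$ over any field. Finally, $B^2\mathbf 1=(d-1)^2\mathbf 1=\mathbf 1$ over $\mathbb F_2$, and $p=dv\ge20$. Apply Lemma 4 with $A=B^2$. ∎

Erdős and Sachs (1963) proved that for $d\ge2$ and $g\ge3$, there is a $d$-regular graph of girth at least $g$ on at most $4\sum_{i=1}^{g-2}(d-1)^i$ vertices. Hence graphs as in Lemma 5 exist with
$$v\le4d^{\,4t+1}.\tag{10}$$

A directed cycle of length at most $2t+1$ lies in a ball of radius $t$, so the dependency graph has directed girth at least $2t+2$. For fixed $d$ this is $\Omega(\log p)$. The space $\ker(B^2-I)$ is then the storage code mentioned in Section 2, and it has rate at least $1-2/d$.

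### C.2 Proof of Theorem 3

Write $\varepsilon'=1/(4t+1)$.

Suppose first that $q\ge8\cdot4^{4t+1}$. Let $d\ge4$ be the largest even integer with $8d^{\,4t+1}\le q$. Then
$$d\ge\tfrac23(d+2)>\tfrac23(q/8)^{\varepsilon'}\ge q^{\varepsilon'}/3 .$$
By (10), a disjoint union of copies of a suitable graph has $v\in[q/4,q/2]$ vertices. Lemma 5 gives a deviation of at least
$$\frac{\sqrt{dv}}4\ge\frac{q^{(1+\varepsilon')/2}}{14},$$
with probability at least $2^{-q-2}\ge e^{-q}$.

Otherwise $q^{\varepsilon'}<7$. Take $p=1$ and $\xi_1=1$. From $(x+y)^2\le2x^2+2y^2$ we get $\mathbb P(\delta_1\ge x)\ge e^{-x^2}/\sqrt8$ for $x\ge0$. Thus $\mathbb P(\delta_1\ge\sqrt q/2)\ge e^{-q}$ for $q\ge2$, and $\sqrt q/2\ge q^{(1+\varepsilon')/2}/14$. ∎

### C.3 Proof of Theorem 4

(a) The upper bound follows from Lemma 1(a), inequality (5), and Lemma 2(a) with $\mu$ uniform.

For the lower bound, suppose $p\ge4\cdot4^{4t+2}$. Let $d\ge4$ be the largest even integer with $4d^{\,4t+2}\le p$. As above,
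$$d\ge\tfrac23(p/4)^{1/(4t+2)}\ge\tfrac12p^{1/(4t+2)}.$$
Use Lemma 5 with a graph satisfying (10), and add isolated coordinates to reach dimension $p$. Taking $q=v$,
$$
K(\mathcal D)\ge\frac1{\sqrt v}\cdot\frac{\sqrt{dv}}4\cdot2^{-(2v+2)/v}\ge\frac{\sqrt d}{32}\ge\frac{p^{1/(8t+4)}}{46}.
$$
For smaller $p$ we have $p^{1/(8t+4)}<3$, while constant masks already give $K(\mathcal D)\ge1/\sqrt2$.

(b) We use the weighted form of Seymour's theorem (Seymour, 1995; Even et al., 1998), which states the following. Let $w,x\in\mathbb R_{\ge0}^p$, and suppose $x$ sums to at least one on every directed cycle. Then some vertex set meets every directed cycle and has $w$-weight at most
$$C_1\log p\,\log\log p\sum_iw_ix_i,$$
where $C_1$ is an absolute constant.

Suppose every directed cycle has length at least $g\ge2C_1\log p\log\log p$, and take $x_i=1/g$. For every $w$, the complement of the resulting set is acyclic and carries at least half of the total weight. By the minimax theorem, there is a random acyclic set containing each vertex with probability at least $1/2$. Lemma 1(a) and (5) now give $K(\mathcal D)\le\sqrt2$.

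The last assertion follows from part (a) with $t=\lceil g(p)\rceil$, because a $t$-locally acyclic digraph has no directed cycle of length at most $2t+1$. ∎
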